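# SUPERLINEAR TWO-METRIC PROJECTION IN HILBERT SPACE WHEN THE METRICS DIFFER BY A COMPACT OPERATOR

Claude

*Autonomous unpublished manuscript*

**Abstract.** We minimize a smooth function $f$ over a closed convex subset $X$ of a Hilbert space, with access to $X$ only through its projection $P$. We give a two-metric method whose limit points are critical, as Gafni and Bertsekas proved for theirs. Their superlinear rate requires a finite dimensional polyhedron and a nondegenerate solution. Ours holds, with every projection counted, when $f$ is $C^2$ near the limit point, $f$ grows quadratically on $X$ there, the Hessian is the identity plus a compact operator, and $P$ is directionally differentiable at the corresponding gradient step. If the singular values of the compact operator are $O(i^{-q})$ and a Hölder condition holds, the error after $N$ projections is at most $N^{-(q-o(1))N}$. A lower bound for all deterministic methods shows that the exponent $q$ cannot be improved. It also shows that, for strongly convex quadratic costs, superlinear convergence cannot be guaranteed unless the Hessian is a compact perturbation of a multiple of the identity.

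**Key words.** constrained optimization, two-metric projection, superlinear convergence, compact operators, oracle complexity

## 1. Introduction

Let $X$ be a nonempty closed convex subset of a real Hilbert space $H$, let $P$ be the projection on $X$, and let $f:H\to\mathbb R$ be continuously Fréchet differentiable. For the problem

$$\text{minimize } f(x)\quad\text{subject to } x\in X,\tag{1}$$

the gradient projection method [2], [3] needs nothing about $X$ except $P$, but it is typically only linearly convergent. Newton's method replaces $P$ by the subproblem

$$\text{minimize } \langle\nabla f(x_k),x-x_k\rangle+\tfrac12\langle x-x_k,B_k(x-x_k)\rangle\quad\text{subject to } x\in X,\tag{2}$$

where $B_k$ is the Hessian. This is a projection in a second metric, and it may be far more expensive than $P$. Extending [4], Gafni and Bertsekas [1] studied iterations

$$x_{k+1}=P(x_k-\alpha_kg_k)\tag{3}$$

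in which the second metric enters only through $g_k$. Their main theorem [1, Prop. 2] states that all limit points are critical, for arbitrary $H$ and $X$. The result that gives their method an advantage over gradient projection [1, Prop. 3] is much narrower. It yields a superlinear rate when $H$ is finite dimensional, $X$ is polyhedral, and a form of strict complementarity holds.

Later work has relaxed these restrictions in several ways. Two-metric methods have been developed for smooth inequalities [5], pointwise bounds on controls [6], and $\ell_1$ penalties with nonisolated solutions [8]; see [7] for complexity results with bounds. Each uses an explicit description of the constraints or the penalty. Semismooth Newton methods dispense with strict complementarity, in function spaces [9], [10] as well as in $\mathbb R^n$ [11], but they need generalized derivatives of $P$ and a semismoothness property. The quasi-Newton methods of [12], [13] use only values of $P$, and their superlinear rates assume that the fixed point residual is differentiable at the solution. Proximal Newton methods [14], [15] allow general $X$, but their rates count solutions of subproblems like (2) rather than evaluations of $P$. We know of no superlinear result in infinite dimension that uses values of $P$ alone and allows $P$ to be nondifferentiable at the solution.

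In this paper we give such a result and determine the best possible rate. Our method has the form (3) and keeps the conclusion of [1, Prop. 2]. Suppose that it has a limit point $\bar x$ near which $f$ is $C^2$ and grows quadratically on $X$. Suppose also that $I-\nabla^2f(\bar x)$ is compact, with singular values $s_1\ge s_2\ge\cdots$, and that $P$ is directionally differentiable at $\bar x-\nabla f(\bar x)$. Then the following hold.

a) With $2d+O(1)$ projections per iteration, the asymptotic error ratio is at most $C^{d+1}s_1\cdots s_d$. The constant $C$ does not depend on the dimension.

b) With an adaptive choice of parameters, the $N$th root of the error after $N$ projections tends to zero.

c) If moreover $s_i=O(i^{-q})$ and a Hölder condition holds, the same adaptive method reaches accuracy $\varepsilon$ within

$$\Big(\frac1q+o(1)\Big)\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}\tag{4}$$

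projections. It needs to know neither $q$ nor the Hölder exponent.

No deterministic method improves the constant $1/q$, even when $f$ is a known quadratic and $X$ is a subspace. Thus, within this class, corners, curvature and degeneracy of $X$ do not affect the leading term of the worst-case complexity.

The method does not identify active constraints or approximate a derivative of $P$. It extracts from two projections a linear equation that $\bar x$ nearly satisfies, and it imposes such an equation whenever progress is slow. Several ingredients have precedents. Jacobson and Oksman [16] obtained linear equations for a minimizer from Euler's identity, and related trapezoidal estimates occur in nonsmooth Newton theory [17]. Charisopoulos and Davis [18] accumulate equations for sharp semismooth problems in $\mathbb R^n$, and show that each step either succeeds or raises their rank. We replace the rank count by a volume estimate, in the spirit of the superlinear bounds for linear Krylov methods [20], [21]. Our second probe is modeled on Craig's method [19]. The lower bound uses a resisting oracle in the manner of [22]; see [23] for a resisting projection oracle in nonconvex optimization.

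Section 2 derives the linear equation. Section 3 states the algorithm and proves global convergence, and § 4 treats the rate. The lower bound is in § 5, and § 6 checks the assumptions for control problems. The results are theoretical, and we report no computations.

## 2. The algorithmic map and its basic identity

For $x\in X$ and $\alpha>0$ write

$$x(\alpha)=P(x-\alpha\nabla f(x)),\qquad R(x)=\|x-x(1)\|.$$

The point $x$ is *critical* if $R(x)=0$. For $z,z'\in H$ define

$$E(z,z')=\langle (z-Pz)+(z'-Pz'),\,Pz'-Pz\rangle.\tag{5}$$

This number is known once $Pz$ and $Pz'$ are known. The following lemma is proved in Appendix A.

**LEMMA 1.** *Let $z,z',\bar z,h\in H$.*

a) $|E(z,z')|\le\frac14\|z'-z\|^2$.

b) *We have*

$$E(\bar z,z')-E(\bar z,z)-E(z,z')=\langle z'-z,Pz-P\bar z\rangle-\langle Pz'-Pz,z-\bar z\rangle,\tag{6}$$

$$|E(\bar z,z')-E(\bar z,z)|\le\|z'-z\|\big(2\|z-\bar z\|+\tfrac14\|z'-z\|\big).\tag{7}$$

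c) *If $t\mapsto\langle P(z+th),h\rangle$ has a right derivative at $0$, then $E(z,z+th)=o(t^2)$ as $t\downarrow0$.*

d) *For $x\in X$ and $0<\alpha\le1$, we have $\alpha R(x)\le\|x(\alpha)-x\|\le R(x)$.*

Fix $x\in X$ and a bounded self-adjoint operator $B$, which need not be positive. Put

$$K=I-B,\qquad \Psi(y)=x-\nabla f(x)+K(y-x).\tag{8}$$

Thus $\Psi(y)$ is the unit gradient step from $y$ for the quadratic model in (2). For $y\in H$ compute

$$z=\Psi(y),\qquad u=Pz,\qquad v=K(y-u)=z-\Psi(u).\tag{9}$$

If $v\ne0$, one more projection gives

$$t=\frac{\|v\|^2}{\max\{\|v\|^2,\|Kv\|^2\}},\qquad z'=z+tKv,\qquad u'=Pz',\tag{10}$$

$$w=tv-(u'-u),\qquad \Delta=t\|v\|^2-E(z,z').\tag{11}$$

The *cut at* $y$ is the set

$$Z(y)=\{\hat y\in H\mid\langle Kw,y-\hat y\rangle=\Delta\}.\tag{12}$$

The next proposition shows that the cut misses $y$, and gives the exact amount by which a critical point violates it.

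**PROPOSITION 1.** *Suppose $v\ne0$. Then*

$$\Delta\ge\tfrac34t\|v\|^2,\qquad\|w\|\le(1+\|K\|)\,t\|v\|.\tag{13}$$

*If $\bar x$ is critical, $\bar z=\bar x-\nabla f(\bar x)$ and $\xi=\Psi(\bar x)-\bar z$, then*

$$\langle Kw,y-\bar x\rangle=\Delta+E(\bar z,z')-E(\bar z,z)+\langle u'-u,\xi\rangle.\tag{14}$$

*Proof.* By (10), $\|z'-z\|^2\le t\|v\|^2$, so Lemma 1a) gives the bound on $\Delta$. The bound on $w$ follows from $\|u'-u\|\le t\|Kv\|$.

We have $P\bar z=\bar x$, $z-\bar z=K(y-\bar x)+\xi$ and $K(u-\bar x)=K(y-\bar x)-v$. Since $K$ is self-adjoint, the right side of (6) equals

$$t\langle v,K(y-\bar x)-v\rangle-\langle u'-u,K(y-\bar x)+\xi\rangle=\langle Kw,y-\bar x\rangle-t\|v\|^2-\langle u'-u,\xi\rangle.$$

Rearranging gives (14). Q.E.D.

The vector $\xi$ is the usual linearization error of Newton's method. The other error terms in (14) involve $P$ only along rays issuing from $\bar z$, where directional differentiability makes them small. Nonsmoothness between $z$ and $z'$ is accounted for exactly by the computed term $E(z,z')$.

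*Example.* Let $H=\mathbb R$, $X=[0,\infty)$, $f(x)=\frac32x^2$ and $B=3$. The solution $\bar x=0$ is degenerate. For $y=-1$ we get $z=2$ and $z'=-1$, on opposite sides of the kink of $P$. Here $E(z,z')=2$, $\Delta=7$ and $Kw=-7$, so $Z(y)=\{0\}$.

A *cycle* at $x$ has two parameters, an integer budget $m\ge1$ and a threshold $\theta\in[0,1)$. Set $y_0=x$, obtain $z_0,u_0,v_0$ from (9), and let $A_1=H$. Step $j=1,2,\dots$ is as follows.

(i) Let $y_j$ be the orthogonal projection of $u_{j-1}$ on the affine set $A_j$. Obtain $z_j,u_j,v_j$ from (9) with $y=y_j$.

(ii) If $\|v_j\|>\theta\|v_{j-1}\|$, set $A_{j+1}=A_j\cap Z(y_j)$ and call $j$ a *cutting step*. Otherwise set $A_{j+1}=A_j$.

(iii) Stop if $A_{j+1}$ is empty or if steps $1,\dots,j$ have evaluated $P$ at least $m$ times.

By "projections" we shall always mean evaluations of $P$. A cutting step uses two and any other step uses one, so a cycle uses at most $m+1$ besides $u_0=x(1)$. Each is accompanied by at most two products with $B$. The points $y_j$ are obtained by Gram–Schmidt orthogonalization of the stored normals $Kw$.

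## 3. Convergence analysis

Fix $\beta,\sigma\in(0,1)$ and $x_0\in X$, and write $R_k=R(x_k)$. If $x_k$ is critical, the algorithm stops. Otherwise iteration $k$ has three steps.

*Step 1.* Let $\alpha_k$ be the first $\alpha$ among $1,\beta,\beta^2,\dots$ such that

$$f(x_k)-f(x_k(\alpha))\ge\sigma\|x_k(\alpha)-x_k\|^2/\alpha.\tag{15}$$

*Step 2.* Choose $B_k,m_k,\theta_k$ and run a cycle at $x_k$.

*Step 3.* Let $x_{k+1}$ be a point of least cost among $x_k(\alpha_k)$ and those $u_j$, $j\ge0$, with $\|u_j-x_k\|\le\sqrt{R_k}$.

Every candidate has the form (3). For $u_j$ the stepsize is one and $g_k=\nabla f(x_k)+(B_k-I)(y_j-x_k)$. From now on we assume that the algorithm does not stop. Global convergence comes from Step 1 by the standard argument.

**PROPOSITION 2.** *For any choice of $B_k,m_k,\theta_k$, the algorithm is well defined and all limit points of $\{x_k\}$ are critical. If $f$ is strongly convex and $\nabla f$ is Lipschitz continuous, then $\{x_k\}$ converges to the solution of* (1).

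*Proof.* Let $\tilde x\in X$ be noncritical. Choose $c>0$ and a ball about $\tilde x$ on which $R\ge c$ and any two values of $\nabla f$ differ by at most $(1-\sigma)c$. There is $\bar\alpha\in(0,1]$ such that $x(\alpha)$ lies in this ball whenever $\alpha\le\bar\alpha$ and $x\in X$ lies in the concentric ball of half the radius. For such $x$ and $\alpha$, the projection inequality, the mean value theorem and Lemma 1d) give

$$f(x)-f(x(\alpha))\ge\frac{\|x(\alpha)-x\|^2}{\alpha}-(1-\sigma)c\|x(\alpha)-x\|\ge\sigma\frac{\|x(\alpha)-x\|^2}{\alpha}.$$

Hence Step 1 terminates, and an iteration that starts in the smaller ball lowers $f$ by at least $\sigma\beta\bar\alpha c^2$. If $\tilde x$ were a limit point, this would happen infinitely often while $f(x_k)\downarrow f(\tilde x)$, which is impossible.

If $\nabla f$ has Lipschitz constant $L$, then (15) holds for $\alpha\le2(1-\sigma)/L$. Each iteration therefore lowers $f$ by a fixed multiple of $R_k^2$. A strongly convex $f$ is bounded below, so $R_k\to0$. With $u=x_k(1)$, the vector $\nabla f(u)-\nabla f(x_k)+x_k-u$ is the sum of $\nabla f(u)$ and a normal to $X$ at $u$, and its norm is at most $(1+L)R_k$. By strong monotonicity, $u$ lies within $O(R_k)$ of the solution, and hence so does $x_k$. Q.E.D.

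## 4. Rate of convergence

Let $\bar x$ be a limit point of $\{x_k\}$ and put $\bar z=\bar x-\nabla f(\bar x)$. We make three assumptions.

(A) $f$ is twice continuously Fréchet differentiable near $\bar x$, the choice $B_k=\nabla^2f(x_k)$ is made for $x_k$ near $\bar x$, and $\bar K=I-\nabla^2f(\bar x)$ is compact.

(B) For some $\mu>0$, $f(x)\ge f(\bar x)+\mu\|x-\bar x\|^2$ for all $x\in X$ near $\bar x$.

(C) For every $h\in H$, $E(\bar z,\bar z+t\bar Kh)=o(t^2)$ as $t\downarrow0$.

If $\nabla^2f(\bar x)-\lambda I$ is compact for a known $\lambda>0$, the compactness in (A) is obtained by dividing $f$ by $\lambda$. By Lemma 1c), (C) holds whenever $P$ is directionally differentiable at $\bar z$. No uniformity in the direction is required.

Let $s_1\ge s_2\ge\cdots$ be the singular values of $\bar K$, with $s_i=0$ when $i$ exceeds its rank. For small $\rho$ define

$$\omega(\rho)=\sup_{0<\|h\|\le\rho}\max\Big\{\|\nabla^2f(\bar x+h)-\nabla^2f(\bar x)\|,\ \frac{|E(\bar z,\bar z+\bar Kh)|}{\|h\|^2}\Big\}.\tag{16}$$

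**PROPOSITION 3.** *Under* (A)–(C), *$x_k\to\bar x$ and $\omega(\rho)\to0$ as $\rho\downarrow0$. Moreover, there are $\rho_0>0$ and a constant $C\ge1$, the latter depending only on $\mu$ and $\|\bar K\|$, with the following properties. Write $r=\|x_k-\bar x\|$, $m=m_k$ and $\theta=\theta_k$.*

*If $r\le\rho_0$, then $\|x_{k+1}-\bar x\|\le Cr$.*

*Let $d\ge1$ be an integer, let $S=\prod_{i=1}^d(s_i+\omega(r))$, and let $\tau\in(0,1]$ satisfy*

$$C^mr\le\rho_0,\qquad C^m\omega(C^mr)\le\tau^3.\tag{17}$$

*Suppose that one of the following holds:*

a) $\theta=0$, $m=2d$ *and* $\tau\ge C^dS$;

b) $\theta>0$, $\theta^d\ge C^dS$, $m\ge2d$ *and* $\tau\ge C^d\theta^{m-2d}$.

*Then*

$$\|x_{k+1}-\bar x\|\le C\tau r.\tag{18}$$

Appendix B contains the proof. For fixed $m$ and $\tau$, condition (17) holds for all large $k$. Hence the constant choice $\theta_k=0$, $m_k=2d$ gives

$$\limsup_{k\to\infty}\frac{\|x_{k+1}-\bar x\|}{\|x_k-\bar x\|}\le C^{d+1}s_1\cdots s_d.\tag{19}$$

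In particular, convergence is Q-superlinear if $d$ exceeds the rank of $\bar K$. This covers the Newton case of [1, § 4]. There $H$ is finite dimensional, $P$ is piecewise affine, and nondegeneracy together with a positive definite reduced Hessian implies (B).

Case b) serves for infinite rank. Its proof shows that fewer than $d$ cuts are needed, so that nearly every projection of a long cycle gains a factor $\theta$. The useful length of a cycle depends on the unknown function $\omega$, so we select the parameters from observed progress.

Let $c_k$ be the largest number of projections used by Step 1 in any of the iterations $0,\dots,k$. The *charge* of iteration $k$ is $m_k+1+c_k$, and its *score* is $\log(R_k/R_{k+1})$ divided by its charge. Let $N_k$ be the total charge of iterations $0,\dots,k-1$. At most $N_k$ projections are needed to produce $x_k$.

*Adaptive rule.* Group the iterations into rounds $\ell=1,2,\dots$. Round $\ell$ uses the pairs

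$$(m,\theta)=(2^a,2^{-b}),\qquad a,b\text{ integers},\quad 0\le a\le\ell-\sqrt\ell,\quad1\le b\le\ell^2.\tag{20}$$

It begins with one *trial* iteration for each pair. It continues with *greedy* iterations, each using a pair whose most recent score is highest. It ends when the charges of its greedy iterations total at least $2^\ell$.

The following is our main result.

**PROPOSITION 4.** *Assume* (A)–(C) *and use the adaptive rule. Then $N_{k+1}/N_k\to1$ and*

$$\lim_{k\to\infty}\|x_k-\bar x\|^{1/N_k}=0.\tag{21}$$

*If in addition $s_i=O(i^{-q})$ and $\omega(\rho)=O(\rho^\gamma)$ for some $q,\gamma>0$, then*

$$\|x_k-\bar x\|\le N_k^{-(q-o(1))N_k},\tag{22}$$

*and accuracy $\varepsilon$ is reached within the number of projections given in* (4).

*Proof.* Since $x_k\to\bar x$ and $\nabla f$ is Lipschitz near $\bar x$, the nondecreasing integers $c_k$ are bounded, hence eventually constant. By Lemma B.1 in Appendix B, $R_k$ and $\|x_k-\bar x\|$ eventually agree up to constant factors. Proposition 3 therefore gives $C_0>0$ with $\log(R_k/R_{k+1})\ge-C_0$ for all $k$.

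The trial iterations of round $\ell$ have total charge $O(\ell^32^{\ell-\sqrt\ell})=o(2^\ell)$, and every single charge in that round is $o(2^\ell)$. The whole round thus has charge $(1+o(1))2^\ell$. If iteration $k$ belongs to round $\ell$, then

$$(1-o(1))2^\ell\le N_k\le(2+o(1))2^\ell,\tag{23}$$

and $N_{k+1}/N_k\to1$ follows.

For $\Gamma\ge0$, call a round $\Gamma$-*good* if some pair has score at least $\Gamma$ every time it is used in that round. Match each greedy iteration of a late $\Gamma$-good round with the preceding use of the same pair. That use has the same charge and a score of at least $\Gamma$, and the matching is injective. The greedy iterations before $k$ in rounds numbered at least $\ell-\sqrt\ell$ have total charge $(1-o(1))N_k$. So if all rounds numbered from $\ell-\sqrt\ell$ to $\ell$ are $\Gamma$-good, then

$$\log(R_0/R_k)\ge\big((1-o(1))\Gamma-C_0\big)N_k,\tag{24}$$

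where the $o(1)$ term does not depend on $\Gamma$.

When Proposition 3b) applies with $\tau=C^d\theta^{m-2d}$, the score is at least

$$\frac{(m-2d)\log(1/\theta)-d\log C-O(1)}{m+1+c_k}.\tag{25}$$

To prove (21), fix $\theta=2^{-b}$. Since $s_i\to0$, there is $d$ with $C^ds_1\cdots s_d<\theta^d$. Fix $m=2^a\ge 2d$ so large that $\tau\le1$ and (25) is at least $\frac12\log(1/\theta)$. Proposition 3b) applies to every sufficiently late use of this pair. Hence all late rounds are $\frac12\log(1/\theta)$-good. As $b$ is arbitrary, (24) gives (21).

To prove (22), fix $q'\in(0,q)$. For large $\ell$ take

$$m=2^{\lfloor\ell-\sqrt\ell\rfloor},\qquad\theta=2^{-\lfloor q'\ell\rfloor},\qquad d=\lceil m/\ell\rceil,\qquad\tau=C^d\theta^{m-2d}.$$

The pair $(m,\theta)$ belongs to (20), and we have $m\ge2d$ and $\tau\le1$. By (21) and (23), $r\le\exp(-2^{\ell-1})$ throughout round $\ell$. Both $m\log C$ and $\log(1/\tau)$ are $O(\ell m)=o(2^\ell)$. The Hölder bound on $\omega$ therefore gives (17), and also $\omega(r)\le d^{-q}$. Consequently

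$$CS^{1/d}=O\big((d!)^{-q/d}\big)=O(d^{-q})=2^{-(q-o(1))\ell}\le\theta.$$

Thus Proposition 3b) applies, and by (25) round $\ell$ is $(q'-o(1))\ell\log2$-good. Now (23) and (24) give $\log(R_0/R_k)\ge(q'-o(1))N_k\log N_k$. Letting $q'\uparrow q$ proves (22). Inverting (22) and using $N_{k+1}/N_k\to1$ gives (4). Q.E.D.

## 5. A lower bound

Let $H$ be infinite dimensional, and consider

$$f(x)=\tfrac12\langle x,Bx\rangle-\langle b,x\rangle,\qquad\|b\|=1,\tag{26}$$

where $B$ is bounded, self-adjoint and coercive. A *deterministic method* knows $f$ completely and learns about $X$ by requesting $Pz_1,Pz_2,\dots$. After $N\ge0$ answers it names an estimate $\hat x_N$ and the next query $z_{N+1}$. Both may be arbitrary functions of the answers received. Define

$$\delta_i=\inf\{\|B-\lambda I-G\|\mid\lambda\in\mathbb R,\ \operatorname{rank}G<i\}.$$

**PROPOSITION 5.** *For every deterministic method there is a closed subspace $X$ such that the solution $\bar x$ of* (1), (26) *satisfies*

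$$\|\hat x_N-\bar x\|\ge\frac1{2\|B\|}\prod_{j=1}^{N+1}\frac{\delta_{10j}}{4\|B\|}\qquad\forall N\ge0.\tag{27}$$

*Proof.* We construct increasing subspaces $W_j$ with $\dim W_j\le5j$, and unit vectors $g_{j+1}\perp W_j$. Start with $W_0=\{0\}$ and $g_1=b$. At stage $j\ge1$ the method has named $\hat x_{j-1}$ and $z_j$. Let

$$U_j=W_{j-1}+\operatorname{span}\{g_j,Bg_j,z_j,\hat x_{j-1}\}.$$

Let $Q$ be the orthogonal projector on $U_j^\perp$, and let $B'$ be the compression of $B$ to $U_j^\perp$.

For each $\lambda$, the operator $Q(B-\lambda I)Q$ differs from $B-\lambda I$ by an operator of rank at most $2\dim U_j<10j$. Hence $\|B'-\lambda I\|\ge\delta_{10j}$ for all $\lambda$, and the spectrum of $B'$ has diameter at least $2\delta_{10j}$. There is therefore a unit vector $h_j\perp U_j$ with

$$\operatorname{dist}(B'h_j,\operatorname{span}\{h_j\})\ge\delta_{10j}/2.$$

Indeed, if $\delta_{10j}>0$, take the normalized sum of two orthonormal approximate eigenvectors for the two ends of the spectrum. Otherwise any unit vector in $U_j^\perp$ will do.

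Set $W_j=U_j+\operatorname{span}\{h_j\}$ and $e_j=(g_j+h_j)/\sqrt2$. Answer the query with $\sum_{i\le j}\langle z_j,e_i\rangle e_i$. Since $Bg_j\in W_j$,

$$\operatorname{dist}(Be_j,W_j)\ge\delta_{10j}/(2\sqrt2).$$

Let $g_{j+1}$ be the unit vector along the component of $Be_j$ orthogonal to $W_j$. If that component vanishes, take any unit vector orthogonal to $W_j$.

We have $e_j\in W_j$ and $e_j\perp W_{j-1}$, so the $e_j$ are orthonormal. Let $X$ be their closed span. Since $z_j\in W_j$, every answer given is the projection on $X$. Also $Be_j\in W_{j+1}$ and $b\in W_1$, and so

$$\langle e_i,Be_j\rangle=0\quad(|i-j|\ge2),\qquad\langle e_{j+1},Be_j\rangle\ge\delta_{10j}/4,\qquad Pb=e_1/\sqrt2.$$

Write $\bar x=\sum t_je_j$, and let $T_j$ be the compression of $B$ to the closed span of $\{e_i\mid i\ge j\}$. The optimality condition $PB\bar x=Pb$ gives

$$T_1\bar x=e_1/\sqrt2,\qquad T_{j+1}\sum_{i>j}t_ie_i=-t_j\langle e_{j+1},Be_j\rangle e_{j+1}.$$

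Since $\langle e_j,T_j^{-1}e_j\rangle\ge1/\|B\|$, it follows that

$$|t_1|\ge\frac1{2\|B\|},\qquad|t_{j+1}|\ge\frac{\delta_{10j}}{4\|B\|}\,|t_j|.$$

Finally, $\hat x_N\in W_{N+1}$ is orthogonal to $e_{N+2}$. Hence $\|\hat x_N-\bar x\|\ge|t_{N+2}|$, which gives (27). Q.E.D.

**COROLLARY.** *Let $H$ be infinite dimensional and let $f$ be given by* (26).

a) *There is a deterministic method with $\|\hat x_N-\bar x\|^{1/N}\to0$ for every $X$ whose projection is directionally differentiable if and only if $B-\lambda I$ is compact for some $\lambda$.*

b) *Suppose $I-B$ is compact with $s_i\ge ci^{-q}$ for some $c>0$. Then for every deterministic method there is a closed subspace $X$ on which $\|\hat x_N-\bar x\|\ge N^{-(q+o(1))N}$.*

*Proof.* a) If $B-\lambda I$ is compact, then $\lambda>0$ by coercivity. Apply Propositions 2 and 4 to $f/\lambda$ with $x_0=P(0)$, and report the latest iterate. Conversely, the operators of the form $\lambda I$ plus compact form a closed subspace. If $B$ lies outside it, then $\inf_i\delta_i>0$, and (27) excludes a superlinear rate.

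b) For $G$ of finite rank, testing on an orthonormal sequence shows that $\|B-\lambda I-G\|\ge|1-\lambda|$. If $\operatorname{rank}G<i$, then

$$s_i\le\|B-I-G\|\le2\|B-\lambda I-G\|.$$

Thus $\delta_i\ge s_i/2$, and the claim follows from (27) and Stirling's formula. Q.E.D.

For a subspace, $E$ vanishes identically. The problems in part b) therefore satisfy (A)–(C) with $\omega=0$. Taking $s_i$ of exact order $i^{-q}$ shows that neither the exponent in (22) nor the constant in (4) can be improved.

## 6. Constrained control problems

Consider

$$f(x)=\tfrac12\|x\|^2+\tfrac12\|Tx-y\|^2,\tag{28}$$

where $T$ is a compact linear map from controls to states and $y$ is a target. Assumptions (A) and (B) hold with $\bar K=-T^*T$, and Proposition 2 gives convergence from every feasible starting point. Only (C) needs to be checked.

The projection on a polyhedric set is directionally differentiable [24], [25]. Hence (21) holds for all such sets. They include the obstacle sets $\{x\in H_0^1(\Omega)\mid x\ge\psi\}$ with $\psi\in H^1_0(\Omega)$, for which $P$ is not a pointwise operation.

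For $X=\{x\ge0\}$ in $L^2(\Omega)$, with $\Omega$ of finite measure, one can estimate $\omega$ directly. The integrand in (5) vanishes unless the two arguments have strictly opposite signs. Applying Lemma 1a) pointwise gives

$$|E(\bar z,\bar z+g)|\le\frac14\int_{\{0<|\bar z|<|g|\}}g^2.\tag{29}$$

Dominated convergence yields (C). Suppose further that $\bar K$ maps $L^2$ boundedly into $L^\infty$, and that

$$\operatorname{meas}\{0<|\bar z|<t\}=O(t^\gamma)\qquad(t\downarrow0).\tag{30}$$

Then (29) gives $\omega(\rho)=O(\rho^\gamma)$. Condition (30) places no restriction on the set $\{\bar z=0\}$ where strict complementarity fails, and this set may have positive measure.

For instance, let $T$ be integration from $0$ on $\Omega=(0,1)$. Then $s_i=4/((2i-1)^2\pi^2)$. Under (30), the error after $N$ projections is at most $N^{-(2-o(1))N}$.

## Appendix A

*Proof of Lemma 1.* Write $u=Pz$, $u'=Pz'$, $p=z-u$ and $p'=z'-u'$.

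a) The projection inequality gives $\langle p,u'-u\rangle\le0\le\langle p',u'-u\rangle$. Hence

$$|E(z,z')|\le\langle p'-p,u'-u\rangle=\langle z'-z,u'-u\rangle-\|u'-u\|^2\le\tfrac14\|z'-z\|^2.\tag{A.1}$$

b) We have $E(z,z')=\langle z+z',u'-u\rangle-\|u'\|^2+\|u\|^2$. The squared norms cancel on the left side of (6), leaving

$$\langle\bar z+z',u'-P\bar z\rangle-\langle\bar z+z,u-P\bar z\rangle-\langle z+z',u'-u\rangle.$$

This equals the right side of (6). Inequality (7) follows from (6), part a), and the nonexpansiveness of $P$.

c) The function $\psi=\frac12\operatorname{dist}(\cdot,X)^2$ has gradient $I-P$, and

$$2\psi(z')-2\psi(z)=\langle p+p',p'-p\rangle=\langle p+p',z'-z\rangle-E(z,z').$$

Put $\varphi(s)=\langle P(z+sh)-Pz,h\rangle$. Integrating $\nabla\psi$ from $z$ to $z'=z+th$ gives

$$E(z,z+th)=2\int_0^t\varphi(s)\,ds-t\varphi(t).$$

This is $o(t^2)$ when $\varphi(s)=cs+o(s)$.

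d) The left inequality is [1, Lemma 1a)], and both can be seen as follows. Let $a=x(\alpha)-x$ and $b=x(1)-x$. The projection inequalities

$$\langle a+\alpha\nabla f(x),b-a\rangle\ge0,\qquad\langle b+\nabla f(x),a-b\rangle\ge0$$

give $\langle a-\alpha b,b-a\rangle\ge0$. By the Cauchy–Schwarz inequality, $(\|a\|-\alpha\|b\|)(\|a\|-\|b\|)\le0$. Q.E.D.

## Appendix B

Three lemmas lead to Proposition 3. Assumptions (A)–(C) are in force throughout. Put $\Lambda=1+\|\bar K\|$, and let

$$F(z)=\nabla f(Pz)+z-Pz$$

be Robinson's normal map [26].

**LEMMA B.1.** *We have $\omega(\rho)\to0$ as $\rho\downarrow0$. There is $\kappa\ge1$, depending only on $\mu$ and $\Lambda$, such that for $z$ near $\bar z$ and $x\in X$ near $\bar x$,*

$$\|z-\bar z\|\le\kappa\|F(z)\|,\tag{B.1}$$

$$f(Pz)-f(\bar x)\le\kappa\|z-\bar z\|^2,\tag{B.2}$$

$$\kappa^{-1}R(x)\le\|x-\bar x\|\le\kappa R(x).\tag{B.3}$$

*Proof.* By (7), the functions $g\mapsto E(\bar z,\bar z+tg)/t^2$, $t>0$, have a common Lipschitz constant on each bounded set. By (C) they tend to zero pointwise on $\{\bar Kh\mid\|h\|=1\}$ as $t\downarrow0$. This set is totally bounded, so the convergence is uniform. Together with continuity of the Hessian, this gives $\omega(\rho)\to0$.

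Put $\rho=\|z-\bar z\|$ and $a=Pz-\bar x$, so that $\|a\|\le\rho$. Since $F(\bar z)=0$,

$$z-\bar z=\bar Ka+F(z)+o(\rho).\tag{B.4}$$

To prove (B.1) we may assume $\|F(z)\|\le\rho/3$. For small $\rho$, (B.4) then gives $\|a\|\ge\rho/(2\Lambda)$. Comparing $z$ with $\bar z+\bar Ka$ in (7) gives $|E(\bar z,z)|\le3\rho\|F(z)\|+o(\rho^2)$. By (B) and Taylor's formula,

$$\begin{aligned}2\mu\|a\|^2&\le\langle\nabla f(Pz)+\nabla f(\bar x),a\rangle+o(\rho^2)\\&=\langle F(z),a\rangle-E(\bar z,z)+o(\rho^2)\le4\rho\|F(z)\|+o(\rho^2).\end{aligned}$$

Hence $\|F(z)\|\ge\mu\rho/(9\Lambda^2)$ for small $\rho$, which proves (B.1).

As in (A.1), $\langle\nabla f(\bar x),a\rangle=-\langle\bar z-\bar x,a\rangle\le\rho^2/4$. Near $\bar x$ the gradient has Lipschitz constant $\Lambda+1$, and (B.2) follows.

The left inequality in (B.3) holds because $R$ is Lipschitz near $\bar x$ and $R(\bar x)=0$. For the right one, take $z=x-\nabla f(x)$. Then $\|F(z)\|\le(\Lambda+2)R(x)$ and $\|x-\bar x\|\le R(x)+\|z-\bar z\|$. Apply (B.1) and enlarge $\kappa$. Q.E.D.

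**LEMMA B.2.** *We have $x_k\to\bar x$. If $r=\|x_k-\bar x\|$ is sufficiently small and a point $z_j$ of the cycle at $x_k$ satisfies $\|z_j-\bar z\|\le2\kappa\Lambda r$, then*

$$\|x_{k+1}-\bar x\|\le\sqrt{\kappa/\mu}\,\|z_j-\bar z\|.\tag{B.5}$$

*Proof.* By Step 3 and Lemma 1d), $\|x_{k+1}-x_k\|\le\max\{R_k,\sqrt{R_k}\}$. So there is $\rho_1>0$ such that (B) applies to $x_{k+1}$ whenever $\|x_k-\bar x\|\le\rho_1$. Since $\bar x$ is a limit point and $f(x_k)\downarrow f(\bar x)$, some $k$ satisfies both $\|x_k-\bar x\|\le\rho_1$ and $f(x_k)-f(\bar x)\le\mu\rho_1^2$. By (B), both inequalities persist at all later iterations, and $x_k\to\bar x$.

For the second assertion, (B.3) shows that $\|u_j-x_k\|\le(2\kappa\Lambda+1)r\le\sqrt{R_k}$ when $r$ is small. Thus $f(x_{k+1})\le f(u_j)$, and (B.5) follows from (B) and (B.2). Q.E.D.

Choose $\rho_0$ so small that $\omega(\rho_0)\le1$, that (A) and (B.1) apply within distance $\rho_0$ of $\bar x$ and $\bar z$ respectively, and that Lemma B.2 applies for $r\le\rho_0$. Fix an iteration $k$ and a number $\tau\in(0,1]$, and put

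$$M=7\kappa\Lambda^2,\qquad\rho=M^{m+2}r,\qquad\zeta=\frac{\omega(\rho)\rho^2}{\tau r}.$$

Assume that

$$\rho\le\rho_0,\qquad(20M)^{m+1}\zeta\le\frac{\tau^2r}{176\Lambda^2}.\tag{B.6}$$

For the cycle at $x_k$ write $a_j=\|v_j\|$, $a_{-1}=r$ and $\eta_j=\operatorname{dist}(\bar x,A_j)$. At a cutting step $j$, let $n_j=Kw/(ta_j)$, with $w$ and $t$ from (10), (11). Let $\pi_j$ be the distance from $n_j$ to the span of the earlier normals $n_i$ of the cycle.

**LEMMA B.3.** *Assume* (B.6). *Suppose that step $j\ge0$ is performed and that $a_i>\tau r$ for $0\le i<j$. Then*

$$\|y_j-\bar x\|\le3\kappa a_{j-1},\qquad a_j\le Ma_{j-1},\qquad\|z_j-\bar z\|\le\kappa(a_j+\tau r).\tag{B.7}$$

*If also $a_j>\tau r$, then $A_{j+1}$ is nonempty and*

$$\eta_{j+1}+\zeta\le(20M)^j\,\frac{a_0}{a_j}\,\zeta.\tag{B.8}$$

*If in addition $j$ is a cutting step, then*

$$\pi_j\ge\frac{a_j}{6\kappa a_{j-1}}.\tag{B.9}$$

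*Proof.* Write $\omega=\omega(\rho)$. We have $\|K-\bar K\|\le\omega(r)\le\omega\le1$, so $\|K\|\le\Lambda$ and $\Lambda^{-2}\le t\le1$. Since $\omega\rho\le\zeta$, Taylor's formula and (B.6) give

$$\|\xi\|\le2\omega\rho,\qquad\|\Psi(u)-(u-\nabla f(u))\|\le4\omega\rho\le\tau r\quad\text{if }\|u-\bar x\|\le\rho.\tag{B.10}$$

We use induction on $j$, noting that $j\le m$.

For $j=0$ the first inequality in (B.7) is clear. For $j\ge1$, (B.8) at the preceding step, the bound $a_0\le Mr$ and (B.6) give

$$\eta_j\le\frac{\tau r}{176\Lambda^2}.\tag{B.11}$$

The projections on $A_j$ and on $X$ are nonexpansive, so

$$\|y_j-\bar x\|\le\|z_{j-1}-\bar z\|+\eta_j\le3\kappa a_{j-1}.$$

For every $j\ge0$, the relation $z_j-\bar z=K(y_j-\bar x)+\xi$ now gives $\|z_j-\bar z\|\le4\kappa\Lambda a_{j-1}$. Therefore

$$a_j\le\Lambda(\|y_j-\bar x\|+\|z_j-\bar z\|)\le Ma_{j-1}\le M^{j+1}r.$$

In particular $\|z_j-\bar z\|\le\rho$. By (9) and (B.10), $\|F(z_j)-v_j\|\le\tau r$, and (B.1) completes the proof of (B.7).

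Now let $a_j>\tau r$. For $j=0$, (B.8) holds because $A_1=H$. For $j\ge1$ it suffices to show that $A_{j+1}$ is nonempty and

$$\eta_{j+1}+\zeta\le20M\,\frac{a_{j-1}}{a_j}\,(\eta_j+\zeta).\tag{B.12}$$

If no cut is made, this follows from $a_j\le Ma_{j-1}$.

Suppose $j$ is a cutting step. The two points projected are $\Psi(\bar x+h)$ with $h=y_j-\bar x$ and $h=y_j-\bar x+tv_j$. In both cases $\|h\|\le2M^{m+1}r\le\rho$. Each of the two points therefore lies within $\rho$ of $\bar z$ and within $3\omega\rho$ of $\bar z+\bar Kh$. By (7) and (16),

$$|E(\bar z,\Psi(\bar x+h))|\le10\omega\rho^2.$$

Divide (14) by $ta_j$. We obtain $Z(y_j)=\{\hat y\mid\langle n_j,\hat y-\bar x\rangle=\nu\}$, where

$$|\nu|\le\frac{20\Lambda^2\omega\rho^2}{\tau r}+\Lambda\|\xi\|\le22\Lambda^2\zeta\le\frac{a_j}8.$$

By (13) and (14), $\|n_j\|\le2\Lambda^2$ and $\langle n_j,y_j-\bar x\rangle\ge\frac58a_j$.

Let $V$ be the span of the earlier normals. Then $A_j=\bar x+g+V^\perp$ with $g\in V$ and $\|g\|=\eta_j$. Since $y_j\in A_j$, (B.7) and (B.11) give

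$$\tfrac58a_j\le\langle n_j,y_j-\bar x\rangle\le2\Lambda^2\eta_j+\pi_j\|y_j-\bar x\|\le\tfrac18a_j+3\kappa\pi_ja_{j-1}.$$

This proves (B.9), and in particular $\pi_j>0$.

Starting at $\bar x+g$ and moving along the component of $n_j$ orthogonal to $V$, we stay in $A_j$ and reach $Z(y_j)$ after a distance $|\nu-\langle n_j,g\rangle|/\pi_j$. Hence $A_{j+1}$ is nonempty and

$$\eta_{j+1}\le\eta_j+132\kappa\Lambda^2\,\frac{a_{j-1}}{a_j}\,(\eta_j+\zeta).$$

Since $132\kappa\Lambda^2\le19M$ and $1\le Ma_{j-1}/a_j$, (B.12) follows. Q.E.D.

*Proof of Proposition 3.* The two convergence statements are contained in Lemmas B.1 and B.2. Take

$$C=\max\big\{176\Lambda^2(20M)^2M^6,\ 2\kappa\Lambda\sqrt{\kappa/\mu}\big\}.$$

If $r\le\rho_0$, then $\|z_0-\bar z\|\le\Lambda r$, and (B.5) gives $\|x_{k+1}-\bar x\|\le Cr$.

With this $C$, (17) implies (B.6). Suppose that some step has $a_j\le\tau r$. At the first such step, (B.7) gives $\|z_j-\bar z\|\le2\kappa\tau r$, and (18) follows from (B.5).

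It remains to exclude the possibility that $a_j>\tau r$ at every step. In that case Lemma B.3 applies throughout, no $A_j$ is empty, and the cycle uses its full budget.

Suppose there are at least $d$ cutting steps, and let $J$ be the set of the first $d$ of them. Then $\prod_{j\in J}\pi_j$ is the $d$-dimensional volume spanned by the vectors $n_j$, $j\in J$. By (13), these are the images under $K$ of vectors of norm at most $2\Lambda$. The restriction of $K$ to any $d$-dimensional subspace has $i$th singular value at most $s_i+\|K-\bar K\|\le s_i+\omega(r)$. So the volume is at most $(2\Lambda)^dS$, and (B.9) yields

$$\prod_{j\in J}\frac{a_j}{a_{j-1}}\le(12\kappa\Lambda)^dS.\tag{B.13}$$

In case a) the cycle consists of exactly $d$ steps, all of them cutting steps. Then (B.13) gives

$$a_d\le Mr(12\kappa\Lambda)^dS\le C^dSr\le\tau r,$$

a contradiction.

In case b) the left side of (B.13) would exceed $\theta^d\ge C^dS$, so there are at most $d-1$ cutting steps. Each multiplies $a_j$ by at most $M$. There are at least $m-2d$ other steps, and each multiplies $a_j$ by at most $\theta$. At the last step, therefore,

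$$a_j\le M^d\theta^{m-2d}r\le\tau r,$$

again a contradiction. Q.E.D.
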